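\documentclass[letterpaper, 10 pt, conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\vr}{\mathbf{r}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\Ga}{\boldsymbol{\Gamma}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\vnu}{\boldsymbol{\nu}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vze}{\boldsymbol{\zeta}}
\newcommand{\vtau}{\boldsymbol{\tau}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\hJ}{\widehat{\mathbf{J}}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mM}{\mathbf{M}}
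\newcommand{\mL}{\mathbf{L}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mF}{\mathbf{F}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Stwo}{\text{S}^{2}}
\newcommand{\nm}[1]{\lVert#1\rVert}

\title{\LARGE \bf
Pointing Direction and Spin Control of a Rigid Body using a Single Control Moment: Almost Global Stabilization and Tracking of Slow Commands
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\pagestyle{empty}

\begin{abstract}
The pointing direction and angular velocity controller of Ramp and Papadopoulos uses three control moments. It is shown here that one body-fixed moment is enough for a spinning, non-planar body that satisfies three explicit algebraic conditions. With a known model and no friction or external moment, a memoryless $C^{1}$ law stabilizes a constant pointing direction and a nonzero spin exponentially, from almost every state. If both senses of rotation are required, the conditions are also necessary, for controllers of any kind. For slowly varying commands and small model errors, friction and external moments, the errors converge exponentially to an envelope, uniformly on compact subsets of the region of attraction. For a slow uniform slew the radius of the envelope has the best order that one moment allows. With three moments the same law also tracks fast commands.
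\end{abstract}

\section{Introduction}
In the pointing direction and angular velocity (PDAV) task, a body-fixed axis must follow a direction on $\Stwo$ while the body spins about that axis at a commanded rate. Ramp and Papadopoulos solved it for a fully actuated body \cite{Ramp}, \cite{RampProof}. Their Proposition~1 gives exponential convergence when the model is exact. When the model is fairly accurate, it gives convergence to an envelope.

With three moments, stronger attitude tracking results are available. Hybrid laws give global exponential convergence \cite{LeeGlobal}, and adaptive laws handle an unknown inertia \cite{LeeAdaptive}. With two moments, a spin axis or a steady rotation can be stabilized \cite{Tsiotras}, \cite{Wan}, \cite{Bullo}.

Less is known for one moment. Crouch characterized open-loop controllability \cite{Crouch}. The angular velocity can be stabilized globally at zero \cite{Aeyels}, \cite{Sontag}, and energy methods can make a steady rotation stable \cite{Bloch}, \cite{Zhao}. A spinning vehicle with one actuator has been flown using a design based on linearization \cite{Zhang}. We know of no earlier memoryless continuous law that brings both the pointing direction and the spin rate to their commands from almost every state with one moment.

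In this paper the assumption of full actuation is removed. Proposition~1 constructs such a law under three conditions on the inertia, the pointing axis and the actuator axis. The pointing axis may be the major, the minor or the intermediate axis, or a non-principal one. The proposition also gives an envelope for slow commands and small model errors, and for three moments it recovers both conclusions of \cite{RampProof} on an open set of full measure. Proposition~2 shows that the conditions are necessary for a free body that must spin in either sense. Proposition~3 shows that the order of the envelope is optimal for slow uniform slews. Convergence from every state to a stable equilibrium is impossible for a continuous memoryless law \cite{Bhat}.

The main step is a sliding curve on the sphere of angular momentum directions. The other tools are known: a divergence argument in the spirit of Rantzer \cite{Rantzer}, forwarding as in Mazenc and Praly \cite{Mazenc}, and Jurdjevic--Quinn damping \cite{JQ}.

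\section{Kinetics}
The model is that of \cite{Ramp}, with the control moment restricted to a subspace $\cB\subset\mathbb{R}^{3}$,
\begin{IEEEeqnarray}{rCl}
\dot{\mQ}&=&\mQ\om^{\times},\quad\dot{\om}=\mathbf{f}+\mJ^{-1}\vu,\quad\vu\in\cB\IEEEyesnumber\IEEEyessubnumber\label{eq:model}\\
\mathbf{f}&=&\mJ^{-1}(\mJ\om\times\om-c\om+\vtau)\IEEEyessubnumber
\end{IEEEeqnarray}
Here $\mQ\in\text{SO}(3)$, $\om$ is the body angular velocity, $c$ is a friction coefficient and $\vtau(t)$ is a piecewise continuous external moment. Estimates are marked by $\widehat{(.)}$, and $\boldsymbol{\Pi}$ is the orthogonal projection onto $\cB$. All inertia matrices are symmetric and \textit{solid}, meaning that $\frac{1}{2}\text{tr}(\mJ)\mI-\mJ$ is positive definite. This holds for every body that does not lie in a plane.

The pointing axis is a body-fixed unit vector $\vr$, and $\vq=\mQ\vr$. The command is $\vq_{d}=\mQ_{d}\vr$, where $\dot{\mQ}_{d}=\mQ_{d}\om_{d}^{\times}$ and $\om_{d}$ is $C^{1}$. We set,
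\begin{IEEEeqnarray*}{C}
\mR=\mQ^{T}\mQ_{d},\quad\Ga=\mR\vr=\mQ^{T}\vq_{d},\quad\ve_{\omega}=\om-\mR\om_{d}
\end{IEEEeqnarray*}
The pointing error vector of \cite{Ramp} has norm $\nm{\ve_{q}}=\nm{\Ga-\vr}/2$, and this formula is used on all of $\Stwo$.

Let $\Omega(t)$ be a $C^{1}$ function with $\inf\Omega>0$. With fewer than three moments it is the commanded spin rate, and with three it is a gain. A negative spin is handled by replacing $\vr,\vq_{d}$ with $-\vr,-\vq_{d}$. Define,
\begin{IEEEeqnarray*}{C}
\vnu=\om_{d}-\Omega\vr,\quad\vx=\Ga+\ve_{\omega}/\Omega,\quad\sigma(t)=\int_{0}^{t}\Omega\,dt\\
\vz=\begin{bmatrix}\nm{\ve_{q}}\\ \nm{\ve_{\omega}}/\Omega\end{bmatrix},\quad
\mu=\sup_{t}\Big(\frac{\nm{\vnu}}{\Omega}+\frac{\nm{\dot{\vnu}}+|\dot{\Omega}|}{\Omega^{2}}\Big)
\end{IEEEeqnarray*}
Then $\nm{\vz}$ is equivalent to the distance from $(\Ga,\vx)$ to $(\vr,\vr)$. The number $\mu$ measures how fast the command varies relative to the spin.

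Let $\vb$ be a unit vector and let $J_{mid}$ be the middle principal moment, counted with multiplicity. The triple $(\mJ,\vr,\vb)$ is called \textit{admissible} if,
\begin{itemize}
\item[(C1)] $\vr\times\mJ\vr$ is a multiple of $\vb$, possibly zero;
\item[(C2)] $\vb$ is not a principal axis and $\vb^{T}\mJ^{-1}\vb\neq1/J_{mid}$;
\item[(C3)] if $\vr$ is a principal axis, then its moment is a simple eigenvalue of $\mJ$ and $\vb^{T}\vr\neq0$.
\end{itemize}
Condition (C2) is the classical controllability condition for one moment \cite{Crouch}. If $\vr$ is a principal axis with a simple moment, almost every $\vb$ is admissible. If the three moments are distinct, almost every $\vr$ is admissible with $\vb$ along $\vr\times\mJ\vr$.

\section{Pointing direction and angular velocity tracking}
The control law is a computed moment, projected onto the available actuators. Zero tracking error, for which $\mR\vr=\vr$, requires the moment,
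\begin{IEEEeqnarray*}{C}
\mathbf{T}=\mJ\mR\dot{\om}_{d}-\mJ\mR\om_{d}\times\mR\om_{d}+c\mR\om_{d}-\vtau
\end{IEEEeqnarray*}
The envelope is governed by the part of $\mathbf{T}$ that is unknown or unavailable,
\begin{IEEEeqnarray}{C}
\delta=\sup_{t}\;\sup_{\mR\vr=\vr}\;\Omega^{-2}\nm{\boldsymbol{\Pi}\widehat{\mathbf{T}}-\mathbf{T}}\label{eq:delta}
\end{IEEEeqnarray}

\textit{Proposition 1:} Let $(\mJ_{0},\vr,\vb)$ be admissible. There are a $C^{1}$ function $k:\Stwo\times\mathbb{R}^{3}\to\mathbb{R}$, an open set $\cD\subset\Stwo\times\mathbb{R}^{3}$ of full measure and a rate $\lambda>0$, depending only on $(\mJ_{0},\vr,\vb)$, such that the control moment,
\begin{IEEEeqnarray}{rCl}
\vu&=&\boldsymbol{\Pi}\hJ(\al-\widehat{\mathbf{f}})\IEEEyesnumber\IEEEyessubnumber\label{eq:u}\\
\al&=&\Omega^{2}\vg+\dot{\Omega}\vx-\ve_{\omega}\times\mR\vnu+\mR\dot{\vnu}\IEEEyessubnumber\label{eq:alpha}\\
\vg&=&\mJ_{0}^{-1}\big(\mJ_{0}\vx\times\vx+k(\Ga,\vx)\vb\big)\IEEEyessubnumber
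\end{IEEEeqnarray}
has the following properties.

(i) Let $\vb\in\cB$, $\mJ=\hJ=\mJ_{0}$, $c=\widehat{c}=0$, $\vtau=\widehat{\vtau}=\mathbf{0}$, and let $\om_{d}=\Omega\vr$ be constant. Then $\vu=\Omega^{2}k\vb$ and the closed loop is,
\begin{IEEEeqnarray}{C}
d\Ga/d\sigma=\Ga\times\vx,\quad d\vx/d\sigma=\vg(\Ga,\vx)\label{eq:nom}
\end{IEEEeqnarray}
All solutions of \eqref{eq:nom} are bounded. The equilibrium $(\vr,\vr)$ is exponentially stable and its region of attraction is $\cD$.

(ii) Assume one of the following.

(a) $\vb\in\cB$ and $\hJ=\mJ_{0}$. In this case set,
\begin{IEEEeqnarray*}{C}
\varepsilon=\nm{\mJ-\hJ}+\mu+\sup_{t}\Big(\frac{|c|+|\widehat{c}|}{\Omega}+\frac{\nm{\vtau}+\nm{\widehat{\vtau}}}{\Omega^{2}}\Big)
\end{IEEEeqnarray*}

(b) $\cB=\mathbb{R}^{3}$ and $\mu<\infty$. In this case set,
\begin{IEEEeqnarray*}{C}
\varepsilon=(1{+}\mu)^{2}\Big[\nm{\mJ-\hJ}+\sup_{t}\Big(\frac{|c-\widehat{c}|}{\Omega}+\frac{\nm{\vtau-\widehat{\vtau}}}{\Omega^{2}}\Big)\Big]
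\end{IEEEeqnarray*}
For each compact $K\subset\cD$ there are $\varepsilon_{0},C>0$, depending only on $K,\mJ_{0},\hJ,\vr,\vb$, with the following property. If $\varepsilon\leq\varepsilon_{0}$ and $(\Ga,\vx)(0)\in K$, the solution exists for all $t\geq0$ and,
\begin{IEEEeqnarray}{C}
\nm{\vz(t)}\leq C\big(e^{-\lambda\sigma(t)}\nm{\vz(0)}+\delta\big),\quad\delta\leq C\varepsilon\label{eq:env}
\end{IEEEeqnarray}

Three instances of (ii) are worth noting, all for $\varepsilon\leq\varepsilon_{0}$.
\begin{itemize}
\item \textit{One moment.} For a constant command $\om_{d}=\Omega\vr$, with friction, external moment and their estimates zero, $\delta=\nm{\vr\times(\mJ-\hJ)\vr}$. If $\vr$ is principal for both $\mJ$ and $\hJ$, the errors tend to zero even though the moments of inertia are inexact.
\item \textit{Two moments.} Let $\vr$ be principal, $\cB=\text{span}\{\vr,\vb\}$ and $\vtau=\mathbf{0}$, with an exact model. For a profile $\om_{d}=\Omega(t)\vr$ the moment $\mathbf{T}$ is parallel to $\vr$. Hence $\delta=0$, also with friction.
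\item \textit{Three moments.} Let $\om_{d},\dot{\om}_{d},\vtau-\widehat{\vtau}$ be bounded and $\Omega$ constant. An exact model gives $\varepsilon=\delta=0$ for every such command. An inexact one gives the ultimate bounds $\nm{\ve_{q}}=O(\Omega^{-2})$ and $\nm{\ve_{\omega}}=O(\Omega^{-1})$. These are the two conclusions of \cite{RampProof}, with $\Omega$ in the role of the gain.
\end{itemize}

\textit{Proof:} From $\dot{\mR}=-\ve_{\omega}^{\times}\mR$ we get $\dot{\Ga}=\Omega\Ga\times\vx$. Differentiating $\om=\Omega\vx+\mR\vnu$ and using \eqref{eq:alpha},
\begin{IEEEeqnarray}{rCl}
d\Ga/d\sigma&=&\Ga\times\vx,\quad d\vx/d\sigma=\vg+\vw\IEEEyesnumber\IEEEyessubnumber\label{eq:pert}\\
\vw&=&\Omega^{-2}\mJ^{-1}\big(\vu-\mJ(\al-\mathbf{f})\big)\IEEEyessubnumber\label{eq:w}
\end{IEEEeqnarray}
Under the hypotheses of (i), $\vu=\Omega^{2}k\vb$ and $\vw=\mathbf{0}$. We first construct $k$ and study \eqref{eq:nom}. Until the last step, $\mJ$ denotes $\mJ_{0}$ and $\mA=\mJ^{-1}$. Dividing $\mJ$ and $k$ by the same constant leaves $\vg$ unchanged, so we may assume $\nm{\mJ\vr}=1$.

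\textit{Momentum direction:} For $\vx\neq\mathbf{0}$ write $\mJ\vx=e^{\ell}\vm$ with $\vm\in\Stwo$, and put $k=e^{2\ell}U$. Let a prime denote the derivative in the time $\rho$ defined by $d\rho=e^{\ell}d\sigma$. Then \eqref{eq:nom} becomes,
\begin{IEEEeqnarray}{rCl}
\vm'&=&\vm\times\mA\vm+U\big(\vb-(\vb^{T}\vm)\vm\big)\IEEEyesnumber\IEEEyessubnumber\label{eq:m}\\
\ell'&=&U\vb^{T}\vm,\qquad\Ga'=\Ga\times\mA\vm\IEEEyessubnumber\label{eq:l}
\end{IEEEeqnarray}
The target is $\vm=\vm^{*}=\mJ\vr$, $\ell=0$, $\Ga=\vr$.

Note that $\vm^{*}\neq\pm\vb$. For principal $\vr$ this follows from (C2), and otherwise (C1) gives $\vb\perp\vm^{*}$. By (C1) there is a number $U^{*}$ with $\vm^{*}\times\mA\vm^{*}+U^{*}\vb=\mathbf{0}$. The scalar product with $\vm^{*}$ gives $U^{*}\vb^{T}\vm^{*}=0$. Hence each of $\pm\vm^{*}$ is stationary for \eqref{eq:m} exactly when $U=U^{*}$, and then $\ell'=0$.

Use longitude and latitude with poles $\pm\vb$,
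\begin{IEEEeqnarray*}{C}
\vm=\cos\varphi\,\vp(\theta)+\sin\varphi\,\vb,\quad\vp\perp\vb,\quad\vp_{\theta}=\vb\times\vp
\end{IEEEeqnarray*}
where subscripts $\theta,\varphi$ denote derivatives. Define,
\begin{IEEEeqnarray*}{C}
H=\vm^{T}\mA\vm,\quad a_{1}=\tfrac{1}{2}(\vp^{T}\mA\vp-\vb^{T}\mA\vb),\quad a_{2}=\vp^{T}\mA\vb
\end{IEEEeqnarray*}
By (C2), $a_{2}$ vanishes on exactly one great circle through the poles. On that circle $a_{1}\neq0$. Otherwise $H$ would be constant on it. Every great circle meets the plane of the two lowest eigenvectors of $\mA$ and the plane of the two highest. So the constant would equal $1/J_{mid}$, contradicting (C2).

Let $\eta_{1}$ be the sign of $a_{1}$ on this circle. Then $\eta_{1}(a_{1}+ia_{2})$ never lies in $(-\infty,0]$, so there are smooth functions $a(\theta)>0$ and $\varphi_{0}(\theta)\in(-\pi/2,\pi/2)$ with,
\begin{IEEEeqnarray*}{C}
\eta_{1}(a_{1}+ia_{2})=ae^{2i\varphi_{0}},\quad\varphi_{0}(\theta+\pi)=-\varphi_{0}(\theta)
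\end{IEEEeqnarray*}
Using \eqref{eq:proj},
\begin{IEEEeqnarray}{rCl}
H&=&\vb^{T}\mA\vb+a_{1}+\eta_{1}a\cos2(\varphi-\varphi_{0})\IEEEyesnumber\IEEEyessubnumber\label{eq:H}\\
\theta'&=&\eta_{1}a\sin2(\varphi-\varphi_{0})/\cos\varphi\IEEEyessubnumber\label{eq:th}\\
\varphi'&=&\Phi+U\cos\varphi,\quad\Phi=H_{\theta}/(2\cos\varphi)\IEEEyessubnumber\label{eq:ph}
\end{IEEEeqnarray}
The input does not enter \eqref{eq:th}. Thus $\theta'=0$ at the coordinates $(\theta^{*},\varphi^{*})$ of $\vm^{*}$, and $\varphi^{*}-\varphi_{0}(\theta^{*})$ equals $0$ or $\pm\pi/2$.

\textit{Sliding curve:} We construct a smooth closed curve $\varphi=\psi(\theta)$ through $\vm^{*}$, with $|\psi|<\pi/2$. On it, $\theta'$ will have exactly two zeros, both simple: an attracting one at $\theta^{*}$ and a repelling one at some $\theta^{\circ}$. The point of the curve at $\theta^{\circ}$ is denoted by $\vm^{\circ}$.

\textit{Case 1:} $\varphi^{*}=\varphi_{0}(\theta^{*})$. For small $\kappa_{0}>0$ take,
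\begin{IEEEeqnarray*}{C}
\psi=\varphi_{0}-\eta_{1}\kappa_{0}\sin(\theta-\theta^{*})
\end{IEEEeqnarray*}
On the curve, $\theta'=-a\sin(2\kappa_{0}\sin(\theta-\theta^{*}))/\cos\psi$. This has the required zeros, with $\vm^{\circ}=-\vm^{*}$. Every non-principal $\vr$ falls in this case. Indeed, (C1) then makes $\vb$ orthogonal to $\vm^{*}$ and to $\mA\vm^{*}$, so $\varphi^{*}=0$ and $a_{2}(\theta^{*})=0$.

\textit{Case 2:} $\varphi^{*}=\varphi_{0}(\theta^{*})+\eta_{2}\pi/2$ with $\eta_{2}=\pm1$. Now $\vm^{*}$ is an eigenvector of $\mA$.

Suppose $\eta_{1}=1$. By \eqref{eq:H}, $\vm^{*}$ minimizes $H$ on the great circle through $\vm^{*}$ and $\vb$. Likewise $\vb$ minimizes $H$ on the great circle $a_{2}=0$. Hence $H(\vm^{*})\leq H(\vb)\leq1/J_{mid}$, and the last inequality is strict by (C2). So $\vm^{*}$ belongs to the smallest eigenvalue, which is simple, and it is a strict local minimum of $H$. For $\eta_{1}=-1$ the same argument gives a strict local maximum.

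Along the arc $\varphi=\varphi_{0}(\theta)+\eta_{2}\pi/2$ we have $H_{\varphi}=0$. By the mean value theorem, this arc contains points with $\theta^{\circ}=\theta^{*}+\eta_{1}\eta_{2}\kappa_{0}$, for arbitrarily small $\kappa_{0}>0$, at which $H_{\theta}$ has the sign $\eta_{2}$.

The function $\pi/2-\eta_{2}\varphi_{0}$ takes values in $(0,\pi)$ and exceeds $\pi/2$ near $\theta^{*}$. For small $\kappa_{0}$ we can therefore choose a smooth periodic function $j$ with $0<j<\pi/2-\eta_{2}\varphi_{0}$, such that $j-\pi/2$ has simple zeros at $\theta^{*},\theta^{\circ}$, is positive on the short arc between them and is negative elsewhere. Take $\psi=\varphi_{0}+\eta_{2}j$. On the curve,
\begin{IEEEeqnarray*}{C}
\theta'=\eta_{1}\eta_{2}\,a\sin(2j)/\cos\psi
\end{IEEEeqnarray*}
This has the sign $-\eta_{1}\eta_{2}$ on the short arc and the sign $\eta_{1}\eta_{2}$ outside it. Thus $\theta^{*}$ attracts and $\theta^{\circ}$ repels.

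If $\vm^{\circ}$ is stationary, \eqref{eq:ph} gives $U=-\Phi/\cos\varphi$ there. Both $\Phi$ and $\varphi$ have the sign $\eta_{2}$ at that point, so in Case 2,
\begin{IEEEeqnarray}{C}
\ell'=-\Phi\tan\varphi<0\quad\text{at }\vm^{\circ}\label{eq:inward}
\end{IEEEeqnarray}

\textit{Reaching the curve:} Choose $\max\{\pi/4,\max|\psi|\}<\varphi_{1}<\varphi_{2}<\pi/2$ and smooth cutoffs $\chi_{1}(\varphi),\chi_{2}(\varphi)$ with values in $[0,1]$. The first equals $1$ for $|\varphi|\leq\varphi_{2}$ and vanishes near the poles. The second vanishes for $|\varphi|\leq\varphi_{1}$ and equals $1$ for $|\varphi|\geq\varphi_{2}$. With the sliding variable $s=\varphi-\psi(\theta)$ and with $\theta'$ given by \eqref{eq:th}, define the smooth function on $\Stwo$,
\begin{IEEEeqnarray}{C}
U_{0}=\chi_{1}\frac{\psi_{\theta}\theta'-\Phi-s}{\cos\varphi}-\gamma_{1}\chi_{2}\sin\varphi\label{eq:U0}
\end{IEEEeqnarray}
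Consider \eqref{eq:m} with $U=U_{0}$. On the caps $|\varphi|>\varphi_{2}$, the last term of \eqref{eq:U0} adds $\gamma_{1}(3\sin^{2}\varphi-1)\geq\gamma_{1}/2$ to the divergence. The other terms are bounded independently of $\gamma_{1}$. Fix $\gamma_{1}$ so large that,
\begin{itemize}
\item the band $|\varphi|\leq\varphi_{2}$ is positively invariant;
\item on the caps the divergence is at least $1$ and $U_{0}\sin\varphi<0$.
\end{itemize}
The set of points that never leave the caps is mapped into itself by the flow, while its area is multiplied by at least $e^{\rho}$. Hence it has area zero.

Every other solution enters the band, where,
\begin{IEEEeqnarray*}{C}
s'=-s-\gamma_{1}\chi_{2}\sin\varphi\cos\varphi
\end{IEEEeqnarray*}
Where $\chi_{2}\neq0$, $s$ and $\varphi$ have the same sign, so $s\to0$. Consequently, outside any fixed neighborhoods of $\theta^{*}$ and $\theta^{\circ}$, the velocity $\theta'$ is eventually bounded away from zero and directed towards $\theta^{*}$. Thus $\vm$ tends to $\vm^{*}$ or to $\vm^{\circ}$.

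In the coordinates $(\theta,s)$ the Jacobians at these points are triangular. They show that $\vm^{*}$ is a hyperbolic sink and $\vm^{\circ}$ a hyperbolic saddle. The stable manifold of a saddle has measure zero. So the region of attraction $\cD_{0}$ of $\vm^{*}$ has full measure in $\Stwo$.

\textit{Spin rate and pointing direction:} Let $\vy\in\mathbb{R}^{2}$ be a chart centered at $\vm^{*}$ and put $U=U_{0}+v$. Since $U_{0}(\vm^{*})=U^{*}$, we have to first order in $(\vy,v)$,
\begin{IEEEeqnarray}{C}
\vy'=\mA_{0}\vy+\vb_{0}v,\quad\ell'=\mathbf{c}_{0}^{T}\vy+d_{0}v\label{eq:lin}
\end{IEEEeqnarray}
and $\mA\vm=\vr+\mE\vy$. Here $\mA_{0}$ is Hurwitz and $\vb_{0}\neq\mathbf{0}$. Let $\mP>0$ and $\mL:\mathbb{R}^{2}\to\vr^{\perp}$ solve,
\begin{IEEEeqnarray}{C}
\mA_{0}^{T}\mP+\mP\mA_{0}=-\mI,\quad\vr^{\times}\mL+\mL\mA_{0}=\vr^{\times}\mE\IEEEeqnarraynumspace\label{eq:syl}
\end{IEEEeqnarray}
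The second equation is solvable because $\vr^{\times}$ has the eigenvalues $\pm i$ on $\vr^{\perp}$. We claim that,
\begin{IEEEeqnarray}{C}
\kappa_{1}=d_{0}-\mathbf{c}_{0}^{T}\mA_{0}^{-1}\vb_{0}\neq0,\quad\boldsymbol{\kappa}_{2}=\mL\vb_{0}\neq\mathbf{0}\IEEEeqnarraynumspace\label{eq:kappa}
\end{IEEEeqnarray}

To see this, note that \eqref{eq:lin} is the linearized Euler equation in other state and input coordinates. A solution $e^{\beta\rho}(\vy_{0},\ell_{0})$ with $v=e^{\beta\rho}$ therefore gives a solution $\vxi=\ell_{0}\vr+\mE\vy_{0}$ of \eqref{eq:zero}. For $\beta\in\{0,-i\}$ we have $\vy_{0}=(\beta\mI-\mA_{0})^{-1}\vb_{0}\neq\mathbf{0}$. The range of $\mJ\mE$ is the tangent plane at $\vm^{*}=\mJ\vr$, so $\vxi$ is not a multiple of $\vr$.

If $\kappa_{1}=0$, such a solution exists with $\beta=0$ and $\ell_{0}=0$. This contradicts the Lemma in the Appendix. If $\boldsymbol{\kappa}_{2}=\mathbf{0}$, take $\beta=-i$ and $\ell_{0}=(\mathbf{c}_{0}^{T}\vy_{0}+d_{0})/\beta$. Then \eqref{eq:syl} gives,
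\begin{IEEEeqnarray*}{C}
(\vr^{\times}-i\mI)\mL\vy_{0}=\vr^{\times}\mE\vy_{0}=\vr^{\times}\vxi
\end{IEEEeqnarray*}
In a right-handed frame with third axis $\vr$, the row $[1,i,0]$ is a left eigenvector of $\vr^{\times}$ with eigenvalue $i$. Applying it gives $\xi_{1}+i\xi_{2}=0$, which again contradicts the Lemma. This proves \eqref{eq:kappa}.

For $\tilde{\ell}=\ell-\mathbf{c}_{0}^{T}\mA_{0}^{-1}\vy$ the Lyapunov candidate is,
\begin{IEEEeqnarray}{C}
V=\gamma_{2}\vy^{T}\mP\vy+\sqrt{1+\tilde{\ell}^{2}}-\Ga^{T}(\vr+\mL\vy)\label{eq:V}
\end{IEEEeqnarray}
When $v=0$ we have $\tilde{\ell}'=O(\nm{\vy}^{2})$. By \eqref{eq:syl}, also,
\begin{IEEEeqnarray*}{rCl}
\big(\Ga^{T}(\vr+\mL\vy)\big)'&=&\Ga^{T}\big(\mA\vm\times(\vr+\mL\vy)+\mL\vy'\big)\\
&=&O(\nm{\vy}^{2})
\end{IEEEeqnarray*}
Both estimates are uniform in $\ell$ and $\Ga$. The system is affine in $v$, so for general $v$,
\begin{IEEEeqnarray*}{C}
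V'=-\gamma_{2}\big(\nm{\vy}^{2}+O(\nm{\vy}^{3})\big)+O(\nm{\vy}^{2})+Gv
\end{IEEEeqnarray*}
where $G(\vy,\ell,\Ga)$ is the derivative of $V$ along the input vector field. At $\vy=\mathbf{0}$,
\begin{IEEEeqnarray}{C}
G=\kappa_{1}\ell/\sqrt{1+\ell^{2}}-\Ga^{T}\boldsymbol{\kappa}_{2}\label{eq:G}
\end{IEEEeqnarray}

Choose $\gamma_{2}$ large, and then a small ellipse $\cN=\{\vy^{T}\mP\vy\leq c_{1}\}$ inside the band, so that,
\begin{itemize}
\item the Hessian of $V$ at $(\vy,\ell,\Ga)=(\mathbf{0},0,\vr)$ is positive definite;
\item for $v=0$ and $\vy\in\cN\setminus\{\mathbf{0}\}$, we have $V'\leq-\nm{\vy}^{2}$ and $(\vy^{T}\mP\vy)'<0$.
\end{itemize}
Let $\chi(\vm)\geq0$ be smooth and supported in the interior of $\cN$, with $\chi(\vm^{*})>0$. The feedback is,
\begin{IEEEeqnarray}{C}
k=\nm{\mJ\vx}^{2}\,(U_{0}-\chi G),\quad k(\Ga,\mathbf{0})=0\label{eq:k}
\end{IEEEeqnarray}
The function $U_{0}-\chi G$ and its first derivatives in $(\vm,\ell,\Ga)$ are bounded. Hence $k$ is $C^{1}$, and it is smooth for $\vx\neq\mathbf{0}$.

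Since $v=0$ outside $\cN$ and near its boundary, every solution with $\vm(0)\in\cD_{0}$ enters $\cN$ and stays there. From then on,
\begin{IEEEeqnarray}{C}
V'\leq-\nm{\vy}^{2}-\chi G^{2}\label{eq:dV}
\end{IEEEeqnarray}
The function $V$ is proper on $\cN\times\mathbb{R}\times\Stwo$, so LaSalle's principle \cite{KHALIL} applies. On the limit set $\vy=\mathbf{0}$ and $G=0$. There $\ell$ is constant and $\Ga$ rotates uniformly about $\vr$. Since $\boldsymbol{\kappa}_{2}\perp\vr$, \eqref{eq:kappa} and \eqref{eq:G} force $\ell=0$ and $\Ga=\pm\vr$. The solution therefore tends to one of the equilibria $(\mathbf{0},0,\pm\vr)$.

Both equilibria are critical points of $V$. Let $V_{2}$ be the quadratic part of $V$ at either of them. The quadratic part of \eqref{eq:dV} holds for $V_{2}$ along the linearized system. On a constant or periodic solution of that system $V_{2}$ is constant, so $\vy$ and the linear part of $G$ vanish. The argument above then shows that the solution is zero. Hence both equilibria are hyperbolic.

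At $\Ga=\vr$, $V_{2}$ is positive definite, so the equilibrium is exponentially stable. At $\Ga=-\vr$, $V_{2}$ takes negative values, and a solution starting at such a value cannot tend to zero. So there is an unstable eigenvalue, and the stable manifold has measure zero. Thus the region of attraction of the target is open and has full measure.

\textit{Boundedness:} It remains to return to the time $\sigma$. If $\vm(0)\in\cD_{0}$, then $\ell$ converges. Otherwise $\vm$ never enters $\cN$, so $U=U_{0}$, and there are two possibilities. If $\vm$ stays in the caps, then $\ell'=U_{0}\sin\varphi<0$. If $\vm\to\vm^{\circ}$, then $\ell'$ tends to zero exponentially in Case 1, and it is eventually negative in Case 2 by \eqref{eq:inward}.

In all cases $\ell$ is bounded above. Hence $\vx$ is bounded and $\sigma\to\infty$ as $\rho\to\infty$. Points with $\vx=\mathbf{0}$ are stationary. Since $e^{\ell}=1$ at the target, the linearizations in the two times agree. This proves (i).

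\textit{Envelope:} Now $\mJ$ is the true inertia again. Take $\varepsilon\leq1$ small enough that $\nm{\mJ^{-1}}\leq2\nm{\hJ^{-1}}$. Write $O(\varepsilon)$ for a function of $(t,\mR,\vx)$ whose size and Lipschitz constant in $(\mR,\vx)$ are at most $C\varepsilon$ for $\vx$ in a given bounded set.

In case (a), substituting $\om=\Omega\vx+\mR\vnu$ gives,
\begin{IEEEeqnarray*}{C}
\al/\Omega^{2}=\vg+O(\varepsilon),\quad\hJ(\al-\widehat{\mathbf{f}})/\Omega^{2}=k\vb+O(\varepsilon)\\
\mJ(\al-\mathbf{f})/\Omega^{2}=k\vb+O(\varepsilon)
\end{IEEEeqnarray*}
Since $\boldsymbol{\Pi}\vb=\vb$, \eqref{eq:w} gives $\vw=O(\varepsilon)$. In case (b),
\begin{IEEEeqnarray*}{rCl}
\Omega^{2}\mJ\vw&=&(\hJ-\mJ)\al-(\hJ-\mJ)\om\times\om\\
&&+\,(\widehat{c}-c)\om-(\widehat{\vtau}-\vtau)
\end{IEEEeqnarray*}
Here $\al/\Omega^{2}$ and $\om/\Omega$, together with their Lipschitz constants, are bounded by $C(1+\mu)$. So again $\vw=O(\varepsilon)$.

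At zero error, $\vg=\mathbf{0}$, $\om=\mR\om_{d}$ and $\al=\mR\dot{\om}_{d}$. Thus $\Omega^{2}\mJ\vw=\boldsymbol{\Pi}\widehat{\mathbf{T}}-\mathbf{T}$ there, which gives $\delta\leq C\varepsilon$. Every $\mR$ lies within $\nm{\Ga-\vr}$ of a rotation that fixes $\vr$, namely its product with a shortest rotation from $\Ga$ to $\vr$. Hence, for bounded $\vx$,
\begin{IEEEeqnarray}{C}
\nm{\vw}\leq C(\delta+\varepsilon\nm{\vz})\label{eq:wb}
\end{IEEEeqnarray}

Let $W$ be the square root of a quadratic Lyapunov function for the linearization of \eqref{eq:nom} at $(\vr,\vr)$, in a chart. On a small set $\{W\leq W_{0}\}$ it is equivalent to $\nm{\vz}$. For some $\lambda>0$, its upper derivative along \eqref{eq:pert} satisfies there,
\begin{IEEEeqnarray*}{C}
dW/d\sigma\leq-2\lambda W+C\nm{\vw}\leq-\lambda W+C\delta
\end{IEEEeqnarray*}
where the second inequality holds by \eqref{eq:wb} for small $\varepsilon$. For small $\varepsilon$ this set is also positively invariant.

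By compactness there is a time $\sigma_{K}$ at which all solutions of \eqref{eq:nom} from $K$ satisfy $W\leq W_{0}/2$. Until then they lie in a fixed compact set. By Gronwall's inequality, for small $\varepsilon_{0}$ the solutions of \eqref{eq:pert} from $K$ stay near this set and satisfy $W\leq W_{0}$ at $\sigma_{K}$. On $[0,\sigma_{K}]$ the right side of \eqref{eq:pert} is bounded by $C(\nm{\vz}+\delta)$, so $\nm{\vz}\leq C(\nm{\vz(0)}+\delta)$ there. The comparison lemma \cite{KHALIL}, applied to $W$ after $\sigma_{K}$, gives \eqref{eq:env}. $\blacksquare$

\textit{Start from rest:} In the setting of (i), a body at rest has $\vx=\mathbf{0}$, which is not in $\cD$. One open-loop pulse $k=\varpi^{2}$ of duration $\sigma_{1}$ removes this difficulty. For almost all $(\varpi,\sigma_{1},\Ga(0))$ with $\varpi\sigma_{1}>0$ small, the pulse ends in $\cD$.

Indeed, during the pulse $\mJ\vx=\varpi\mM_{1}(\varpi\sigma)$, where $\mM_{1}(t)=t\vb+t^{3}(\vb\times\mA\vb)/3+\cdots$ is analytic. The direction of $\mM_{1}$ traces a curve in the northern cap, on which $U>0>U_{0}$. On this curve $\theta'$ has only isolated zeros. Otherwise $\theta$ would be constant, with $\vp$ along $\vb\times\mA\vb$; then $a_{2}=0$, and \eqref{eq:th} would give $\theta'\neq0$. Away from these zeros the curve is transverse to the closed-loop flow, by \eqref{eq:ph}. The end states of the pulses thus fill a transverse hypersurface, with $(\varpi,\sigma_{1},\Ga(0))$ as local coordinates. The complement of $\cD$ is invariant and has measure zero, so it meets this hypersurface in a null set.

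\section{Limits of a single control moment}
In this section $\cB=\text{span}\{\vb\}$, $c=0$, $\vtau=\mathbf{0}$ and $\Omega>0$ is constant. The input may be any locally integrable signal, so dynamic, switched and time-varying controllers are all covered.

\textit{Proposition 2:} Suppose that for each of the two constant commands $\om_{d}=\pm\Omega\vr$ there is a controller such that,
\begin{itemize}
\item[(P1)] $\om(t)\to\om_{d}$ from a dense set of initial states;
\item[(P2)] for some $C,\lambda>0$, $\nm{\om(t)-\om_{d}}\leq Ce^{-\lambda t}\nm{\om(0)-\om_{d}}$ whenever $\vq(0)=\vq_{d}$ and $\om(0)$ is close to $\om_{d}$.
\end{itemize}
Then $(\mJ,\vr,\vb)$ is admissible.

Admissibility is unchanged when $\vr$ is replaced by $-\vr$, and Proposition~1(i) gives (P1) and (P2). Hence \textit{one moment stabilizes both senses of rotation almost globally and exponentially if and only if} (C1)--(C3) \textit{hold}.

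\textit{Proof:} Put $\mA=\mJ^{-1}$, $\mM=\mJ\om$ and $\mM^{*}=\mJ\om_{d}$. For every $\vze$ with $\vze^{T}\vb=0$ and for every input,
\begin{IEEEeqnarray}{C}
\frac{d}{dt}\vze^{T}\mM=\vze^{T}(\mM\times\mA\mM)\label{eq:unact}
\end{IEEEeqnarray}
If $\mM\to\mM^{*}$, the right side must vanish at $\mM^{*}$. This is (C1).

Let $\mF$ be the Jacobian of $\mM\times\mA\mM$ at $\mM^{*}$. No real or complex left eigenvector $\vze$ of $\mF$ satisfies $\vze^{T}\vb=0$. Suppose one does. Since $\mF$ changes sign with $\om_{d}$, we may assume that its eigenvalue $\beta$ has $\text{Re}\,\beta\geq0$. For $\tilde{\mM}=\mM-\mM^{*}$, \eqref{eq:unact} and (P2) give,
\begin{IEEEeqnarray*}{C}
\vze^{T}\tilde{\mM}(0)=\int_{0}^{\infty}e^{-\beta t}O(\nm{\tilde{\mM}(t)}^{2})dt=O(\nm{\tilde{\mM}(0)}^{2})
\end{IEEEeqnarray*}
This cannot hold for all small $\tilde{\mM}(0)$.

Let $\vr$ be principal. Then $\vr^{T}\mF=\mathbf{0}$, so $\vb^{T}\vr\neq0$. If the moment of $\vr$ were multiple, $\mF$ would vanish on its eigenspace. The left kernel of $\mF$ would then have dimension at least two and contain a nonzero vector orthogonal to $\vb$. This proves (C3). In particular, $\mA$ is not a multiple of $\mI$.

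If $\mA\vb=a\vb$, the nonzero quadratic form $\mM^{T}(\mA-a\mI)\mM$ is conserved under every input. Its level sets are nowhere dense, contradicting (P1). So $\vb$ is not principal.

Finally, suppose that $N(\mM)=\mM^{T}(\mA-\mI/J_{mid})\mM$ vanishes at $\vb$. If $N$ were semidefinite, $\vb$ would be principal. Hence $N$ is a product of two independent real linear forms, and one of them, $\vze^{T}\mM$, vanishes at $\vb$. The free motion conserves $N$. Differentiating the product shows that $\vze^{T}\mM$ divides the right side of \eqref{eq:unact}, so for some vector $\mathbf{d}$,
\begin{IEEEeqnarray*}{C}
\frac{d}{dt}\vze^{T}\mM=(\mathbf{d}^{T}\mM)\,\vze^{T}\mM
\end{IEEEeqnarray*}
If $\vze^{T}\mM^{*}=0$, then $\vze$ is a left eigenvector of $\mF$, which was excluded. Otherwise, since $\vze^{T}\mM$ never changes sign, no solution from the half-space opposite to $\mM^{*}$ converges. This contradicts (P1) and proves (C2). $\blacksquare$

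Next consider a uniform slew at the rate $\nu_{0}>0$ about a unit vector $\mathbf{n}\perp\vr$,
\begin{IEEEeqnarray}{C}
\mQ_{d}=\exp(\nu_{0}t\,\mathbf{n}^{\times})\exp(\Omega t\,\vr^{\times})\label{eq:slew}
\end{IEEEeqnarray}
Here $\mu=2\nu_{0}/\Omega$. For an admissible triple, an exact model and small $\nu_{0}/\Omega$, \eqref{eq:env} gives an envelope of radius $O(\nu_{0}/\Omega)$. No controller achieves a smaller order.

\textit{Proposition 3:} For every solid $\mJ$ and all unit vectors $\vr,\vb$ there is $\kappa>0$ with the following property. For the command \eqref{eq:slew} with $\nu_{0}\leq\kappa\Omega$, every input and every initial state,
\begin{IEEEeqnarray*}{C}
\max\nm{\vz}\geq\kappa\nu_{0}/\Omega
\end{IEEEeqnarray*}
on every time interval of length $3\pi/\Omega$.

\textit{Proof:} Rescale time so that $\Omega=1$, and use the frame of the Appendix. Suppose $\nu_{0}\leq\kappa\leq1$ and $\nm{\vz}<\kappa\nu_{0}$ on an interval of length $3\pi$. The unit vector $\vh=\mQ^{T}\mathbf{n}$ satisfies,
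\begin{IEEEeqnarray*}{C}
\dot{\vh}=\vh\times\om,\quad\vh^{T}\Ga=0,\quad\om=\ve_{\omega}+\Ga+\nu_{0}\vh
\end{IEEEeqnarray*}
Hence $\dot{\vh}=\vh\times\vr+O(\nu_{0})$ and $\vh^{T}\vr=O(\nu_{0})$. For some phase $t_{1}$ it follows that,
\begin{IEEEeqnarray*}{C}
\om=\vr+\nu_{0}[\cos(t+t_{1});-\sin(t+t_{1});0]+O(\kappa\nu_{0})
\end{IEEEeqnarray*}
The first Euler equation contains no input. Substitute this expression into its integrated form, use \eqref{eq:row1} and divide by $\nu_{0}$. We find that,
\begin{IEEEeqnarray*}{C}
(J_{11}+J_{33}-J_{22})\cos(t+t_{1})-2J_{12}\sin(t+t_{1})
\end{IEEEeqnarray*}
is within $C\kappa$ of an affine function of $t$, where $C$ depends only on $\mJ$. The interval contains three equally spaced, alternating extrema of this sinusoid. Taking their second difference shows that its amplitude is at most $C\kappa$. But the amplitude is at least $J_{11}+J_{33}-J_{22}$, which is positive because $\mJ$ is solid. This is a contradiction for small $\kappa$. $\blacksquare$

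\section{Conclusions}
For a free solid body with a nonzero commanded spin, conditions (C1)--(C3) decide whether one control moment stabilizes the pointing direction and both senses of rotation, exponentially and from almost every state. The resulting law tracks slow commands within an envelope, whose order is optimal for uniform slews. With one moment, the envelope result requires small model errors, friction and external moments. The tolerance $\varepsilon_{0}$ depends on the set of initial states and has not been computed. Actuator saturation and large inertia errors are not treated.

\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}
\section*{APPENDIX}
Components of the free motion on the sphere. The relations $\vm_{\theta}=\cos\varphi\,\vp_{\theta}$, $\vp_{\theta}\times\vm=-\vm_{\varphi}$ and $\vm_{\varphi}\times\vm=\vp_{\theta}$ give,
\begin{IEEEeqnarray}{rCl}
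\vp_{\theta}^{T}(\vm\times\mA\vm)&=&-H_{\varphi}/2\IEEEnonumber\\
\vm_{\varphi}^{T}(\vm\times\mA\vm)&=&H_{\theta}/(2\cos\varphi)\label{eq:proj}\\
\vb-(\vb^{T}\vm)\vm&=&\cos\varphi\,\vm_{\varphi}\IEEEnonumber
\end{IEEEeqnarray}
Linearized Euler equation at $\vr$, for $\vxi\in\mathbb{C}^{3}$ and $\beta,\upsilon\in\mathbb{C}$,
\begin{IEEEeqnarray}{C}
\beta\mJ\vxi=\mJ\vxi\times\vr+\mJ\vr\times\vxi+\upsilon\vb\label{eq:zero}
\end{IEEEeqnarray}
Take a right-handed orthonormal frame whose third axis is $\vr$ and whose first axis is orthogonal to $\vb$. The first and third components of $\mJ\vxi\times\vr+\mJ\vr\times\vxi$ are,
\begin{IEEEeqnarray}{C}
J_{12}\xi_{1}+(J_{22}-J_{33})\xi_{2}+2J_{23}\xi_{3}\label{eq:row1}\\
J_{13}\xi_{2}-J_{23}\xi_{1}\label{eq:row3}
\end{IEEEeqnarray}

\textit{Lemma:} Let $\mJ$ be solid, let $(\mJ,\vr,\vb)$ be admissible and let \eqref{eq:zero} hold. If $\beta=0$, or if $\beta=-i$ and $\xi_{1}+i\xi_{2}=0$, then $\vxi$ is a multiple of $\vr$.

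\textit{Proof:} If $\vr$ is principal, $J_{13}=J_{23}=0$. Otherwise (C1) puts $\vb$ along the second axis and gives $J_{23}=0$, $J_{13}\neq0$. In that case (C2) gives $J_{12}\neq0$, and the input is absent from the third component of \eqref{eq:zero}.

Let $\beta=0$. For non-principal $\vr$, \eqref{eq:row3} gives $\xi_{2}=0$ and then \eqref{eq:row1} gives $\xi_{1}=0$. For principal $\vr$, the third component of \eqref{eq:zero} and (C3) give $\upsilon=0$. Then $(\mJ-J_{33}\mI)\vxi$ is both parallel and orthogonal to $\vr$, so it is zero. Since $J_{33}$ is simple, $\vxi$ is a multiple of $\vr$.

Let $\beta=-i$, so that $\xi_{1}=\beta\xi_{2}$. If $\xi_{2}\neq0$, normalize it to $1$. For non-principal $\vr$, the third component of \eqref{eq:zero} gives $\beta J_{33}\xi_{3}=2J_{13}$. In both cases the first component then gives,
\begin{IEEEeqnarray*}{C}
J_{33}(J_{11}+J_{22}-J_{33})=2J_{13}^{2}
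\end{IEEEeqnarray*}
In terms of $\mathbf{S}=\frac{1}{2}\text{tr}(\mJ)\mI-\mJ$ this reads $(S_{11}+S_{22})S_{33}=S_{13}^{2}$. That is impossible, because $\mathbf{S}>0$ implies $S_{11}S_{33}>S_{13}^{2}$ and $S_{22}S_{33}>0$. Hence $\xi_{1}=\xi_{2}=0$. $\blacksquare$

\end{document}
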